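# Exact Sampling From Gaussian Markov Random Fields With a Dimension-Free Number of Subgraph Iterations

Claude

*Autonomous unpublished manuscript*

***Abstract*—Liu, Kosut and Willsky showed that a convergent graphical splitting of a Gaussian Markov random field (GMRF) yields a sampler that approaches its target at the rate of the associated linear solver. Chebyshev acceleration improves that rate, but the number of iterations still grows like $\log(n/\epsilon)$ for $n$ nodes and total variation error $\epsilon$. We show that every convergent graphical splitting yields an exact sampler that runs at the accelerated rate, with $n/\epsilon$ replaced by a measure of the size of one correlation neighborhood. On lattices of fixed dimension, every GMRF with condition number at most $\kappa\ge2$ and bounded normalized potentials can be sampled exactly in $O(n\sqrt\kappa\log\kappa)$ expected operations. The best previous iterative bound is $O(n\sqrt\kappa\log(n/\epsilon))$, for an approximate sample. For walk-summable models on arbitrary graphs, an exact sample costs linear time plus one low-accuracy call to any linear solver, after a preprocessing step of the same kind.**

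***Index Terms*—Exact sampling, Gaussian Markov random fields, graphical splittings, linear-time algorithms, walk-summability.**

## I. Introduction

A Gaussian Markov random field is a Gaussian vector whose information matrix $J$ is sparse with respect to a graph. Such fields are standard in imaging and spatial statistics, where they are often sampled many times within a larger simulation. On a tree, an exact sample takes linear time. On a graph with cycles, Cholesky factorization is still exact [2], but fill-in makes it superlinear even on a planar grid.

Liu, Kosut and Willsky [1] write $J=J_T-K$, with $J_T$ supported on a tractable subgraph, and add noise to the resulting linear iteration. Their main result [1, Theorem 3] says that if $J_T^{-1}K$ has spectral radius $\rho<1$, the iterates converge in law to the target at rate $\ln(1/\rho)$. Fox and Parker [3] raise the rate to $\operatorname{arccosh}(1/\rho)$ by Chebyshev acceleration. Krylov and polynomial samplers [4], [5] perform similarly, using $O(\sqrt\kappa\log(n/\epsilon))$ matrix-vector products at condition number $\kappa$. For diagonally dominant $J$, one can instead perturb the potential vector [7], [8] and call a fast Laplacian solver [9], again at a cost proportional to $\log(n/\epsilon)$.

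When a general $J$ is accessible only through products, the logarithm is unavoidable. Extending Chewi et al. [5], Zhou and Suzuki [6] prove that $\Omega(\sqrt\kappa\log n)$ products are needed at constant error for $2\le\kappa\le n^{1-c}$, for any fixed $c\in(0,1)$.

In this paper we use the entries of $J$, and not only its products, to strengthen [1, Theorem 3]. We stop the subgraph iteration once the error is small at a typical node, although the joint law may still be far from the target. The remaining error is absorbed into a reserved part of the Gaussian noise by one scalar rejection step per node. Only a small fraction of these steps request any information about the error, and they obtain it from local random walks.

Under the hypothesis of [1, Theorem 3], the output is exact (Theorem 5). The number of iterations is independent of $n$ on all graphs of subexponential growth, and on all bounded-degree graphs under a summability condition on covariances (Corollary 6). Table I gives the comparison on lattices. For walk-summable models we also remove the degree restriction and allow any solver (Theorem 7).

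TABLE I. Iterations for a centered GMRF on a lattice of fixed dimension, with $\rho\ge1/2$

| Sampler | Order of the iteration bound | Error |
|---|---|---|
| Subgraph perturbation [1] | $(1-\rho)^{-1}\log(n/\epsilon)$ | $\epsilon$ |
| Chebyshev acceleration [3] | $(1-\rho)^{-1/2}\log(n/\epsilon)$ | $\epsilon$ |
| This paper | $(1-\rho)^{-1/2}\log(\kappa/(1-\rho))$ | $0$ |

Exactness has been studied in several related settings. In [10], a truncated solve is followed by a global accept-reject step, which gives a Markov chain with the correct invariant law. Coupling from the past has been applied to free fields [11] and to weakly coupled Gaussian lattice fields [12]. Centered attractive fields can be constructed exactly from loop soups [13], which can be generated through Wilson's algorithm [14]. For finite spin spaces, correlation decay gives linear-time perfect samplers [15]–[17]. To our knowledge, no earlier method gives linear time for general well-conditioned lattice GMRFs, whose variables are unbounded and whose couplings may have either sign.

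Several of our tools are borrowed. The scalar step is Poisson rejection sampling, as in [18] and the first-order rejection sampler of [19]. Random-walk estimates for linear systems go back to von Neumann and Ulam [20], and have been applied to residuals and combined with approximate inverses [21]. Writing the error of a matrix function through shifted systems with a common residual is known from Krylov restarts [22]. Our decay estimate uses the Combes–Thomas argument [23]. What we add is a combination in which the local correction is exact and its cost, however large, enters the running time only through a logarithm.

Section II fixes notation. Section III treats stationary splittings, and Section IV treats non-stationary ones. Section V shows that the earlier polynomial samplers need the factor $\log n$ even on a grid. Section VI concludes, and the Appendix proves the lemmas.

## II. Background

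### A. GMRFs and Graphical Splittings

The target is $\mathcal N^{-1}(\mathbf h,J)=\mathcal N(\boldsymbol\mu,J^{-1})$, where $J\succ0$ and $\boldsymbol\mu=J^{-1}\mathbf h$. Its graph $\mathcal G$ has $n$ nodes, with an edge wherever an off-diagonal entry of $J$ is nonzero. Let $\operatorname{dist}$ denote graph distance, and put $d_i=1+\deg(i)$ and $M=\sum_i d_i$. A matrix is *supported on* $\mathcal G$ if its off-diagonal nonzeros lie on edges.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\mathbf y\|_A^2=\mathbf y^TA\mathbf y$. The norm $\|A\|_1$ is the largest absolute column sum. For symmetric $A$ we have $\|A\|\le\|A\|_1$.

In a graphical splitting $J=J_T-K$, both matrices are symmetric and supported on $\mathcal G$. We use no other property of their supports. Let $\rho\in(0,1)$ bound the spectral radius of $J_T^{-1}K$. By [1, Proposition 1], spectral radius below one is equivalent to $J_T+K\succ0$, so $J_T\succ0$. Rescale the variables so that $J_T$ has unit diagonal, which leaves the spectral radius unchanged. With a Cholesky factorization $J_T=WW^T$, define

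$$G=W^{-1}KW^{-T},\qquad \tau=\operatorname{arccosh}(1/\rho),\qquad H=\|\mathbf h\|/\sqrt n .$$

The matrix $G$ is symmetric and $\|G\|\le\rho$. Since $\cosh x\le\min\{e^x,e^{x^2/2}\}$ for $x\ge0$,

$$\tau\ge\max\{\ln(1/\rho),\sqrt{2(1-\rho)}\}. \tag{1}$$

### B. Cost of Sampling

We count real arithmetic operations, comparisons, elementary functions, memory accesses and uniform random draws at unit cost. This is the model in which Cholesky sampling is exact. A fixed finite distribution can be sampled in constant time after linear preprocessing, by the alias method.

The factor $W$ is given, as it is for forward sampling on the subgraph. Let $S$ be $M$ plus the number of nonzeros of $W$. Then $S=O(M)$ for a forest, and $S=O(M+kn)$ for a subgraph with tree-width $k$ or a feedback vertex set of size $k$. A *subgraph iteration* is one multiplication by $G$ together with a constant number of vector operations. It takes time $O(S)$, as does an iteration in [1].

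### C. Correlation Neighborhoods

For $-1\le\alpha\le1$, let

$$J_\alpha=J_T-\alpha K=W(I-\alpha G)W^T\succ0 .$$

This segment joins the noise covariance $J_T+K$ of [1] to the target matrix $J$. Let $\chi\ge2$ satisfy

$$\chi\ \ge\ \max_\alpha\|J_\alpha\|_1\cdot\max_\alpha\|J_\alpha^{-1}\|_1 . \tag{2}$$

The second factor is the largest total absolute covariance between one node and all nodes. Both factors are at least one, as is seen at $\alpha=0$, so each is at most $\chi$.

Put $L=\lceil3\chi\ln(16\chi)\rceil$, and let $V$ bound the number of nodes within distance $L$ of any node. In particular, $d_i\le V$. The bounds $\rho,\chi,V$ are inputs to the algorithm. They exist for every convergent splitting, and Corollary 6 derives $\chi$ and $V$ from spectral bounds.

## III. Exact Sampling With Stationary Graphical Splittings

We first describe the algorithm, then prove its guarantees, and finally evaluate them on common graph families.

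### A. General Algorithm

Set

$$\eta=\chi^{-6}V^{-3},\qquad \delta=\frac{\eta}{\chi V(1+H)},\qquad t=\left\lceil\frac{\ln(2/\delta)}{\tau}\right\rceil .$$

Let $P(g)=T_t(g/\rho)/T_t(1/\rho)$, where $T_t$ is the Chebyshev polynomial of degree $t$. Since $T_t(1/\rho)=\cosh(t\tau)\ge1/\delta$, we have $\|P(G)\|\le\delta$. For $0<|\alpha|\le1$, define

$$\omega(\alpha)=\frac1{P(1/\alpha)},\qquad q_\alpha(g)=\frac{1-\omega(\alpha)P(g)}{1-\alpha g}.$$

Then $|\omega(\alpha)|\le1$ and $\omega(1)=1$. The hyperbolic formula for $T_t$ evaluates $\omega(\alpha)$ in constant time. The numerator of $q_\alpha$ vanishes at $g=1/\alpha$, so $q_\alpha$ is a polynomial of degree below $t$, and

$$(I-\alpha G)^{-1}=q_\alpha(G)+\omega(\alpha)\,W^TJ_\alpha^{-1}W\,P(G). \tag{3}$$

Let $\mathbb E_\alpha$ denote averaging over $\alpha=\cos\phi$, with $\phi$ uniform on $[0,\pi]$. An elementary integral gives

$$\mathbb E_\alpha(1-\alpha g)^{-1}=(1-g^2)^{-1/2},\qquad |g|<1. \tag{4}$$

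The polynomial $q_\alpha$ interpolates $(1-\alpha g)^{-1}$ at the zeros of $P$. Hence $q=\mathbb E_\alpha q_\alpha$ interpolates $(1-g^2)^{-1/2}$ at those zeros.

The Chebyshev coefficients of $q$ and $q_1$ are computed once, by a cosine transform, in time $O(t\log(2t))$. This is $O(St)$ if $t\le n^2$. If $t>n^2$, dense Cholesky sampling already takes time $O(St)$ and may be used instead.

**Algorithm 1: Exact Sampling With a Stationary Splitting**

Input: $\mathbf h$, $W$, $K$, and the bounds $\rho,\chi,V$

Output: a sample from $\mathcal N^{-1}(\mathbf h,J)$

1) Compute $\hat{\boldsymbol\mu}=W^{-T}q_1(G)W^{-1}\mathbf h$. Refine it by Lemma 2 with tolerance $\eta/\sqrt V$, so that $\mathbf s=\mathbf h-J\hat{\boldsymbol\mu}$ satisfies $|s_i|\le\eta$ for all $i$.

2) Draw $\mathbf z\sim\mathcal N(0,I/2)$. Compute $\mathbf w=(I+G)\mathbf z$, $q(G)\mathbf w$ and $\mathbf r=WP(G)\mathbf w$.

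3) Compute the bounds $\beta_i$ of Lemma 4 from $\mathbf r$.

4) Define, without computing them, the vectors
$$\mathbf f=J^{-1}\mathbf s+\mathbb E_\alpha\big[\omega(\alpha)J_\alpha^{-1}\big]\mathbf r,\qquad \boldsymbol\theta=W^T\mathbf f .$$
Independently for each $i$, draw $u_i\sim\mathcal N(\theta_i,1/2)$ by Lemma 1, using the estimator (7) below.

5) Return $\mathbf x=\hat{\boldsymbol\mu}+W^{-T}\big(q(G)\mathbf w+\mathbf u\big)$.

### B. Correctness and Running Time

We need four lemmas, whose proofs are in the Appendix. The first draws a Gaussian variable with unknown mean. When that mean is known to be small, it usually needs no estimate at all.

*Lemma 1:* Suppose that we can request independent copies of a variable $Y$ with unknown mean $\theta$, where $|Y|\le B$ for a known $B>0$. Suppose that a copy takes expected time at most $c$, with $c\ge1$. Then an exact draw from $\mathcal N(\theta,1/2)$ takes expected time $O(1+c(B+B^2))$.

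The second turns a bound on the total error into a bound at every node.

*Lemma 2:* Let $A\succ0$ be supported on $\mathcal G$, with diagonal entries at most $2$. Given $\mathbf b$, $\mathbf y$ and a tolerance $\nu>0$, we can compute $\hat{\mathbf y}$ with $|(\mathbf b-A\hat{\mathbf y})_i|\le\nu\sqrt{d_i}$ for all $i$, in time $O(M+\nu^{-2}\|\mathbf y-A^{-1}\mathbf b\|_A^2)$.

The last two supply bounded local estimates. For a vector $\mathbf r$, write

$$r_i^*=\max_j |r_j|\,2^{-\operatorname{dist}(i,j)/L}.$$

We use this local maximum because the global maximum of a Gaussian residual can grow with $n$.

*Lemma 3:* Given $\alpha\in[-1,1]$, a node $i$ and a stored vector $\mathbf r$, we can generate a variable with mean $(J_\alpha^{-1}\mathbf r)_i$ and absolute value at most $5\chi r_i^*$, in expected time $O(\chi^4V^3)$.

*Lemma 4:* Let $\mathbf r$ be a centered Gaussian vector whose coordinates have variance at most $2\delta^2$. In expected time $O(M)$ we can compute numbers $\beta_i\ge\max\{\eta,r_i^*\}$, determined by $\mathbf r$, such that $\mathbb E\beta_i^2=O(\eta^2)$ for every $i$.

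We can now state the main result.

*Theorem 5:* Let $J\succ0$, and let $J=J_T-K$ be a graphical splitting for which $J_T^{-1}K$ has spectral radius at most $\rho<1$. The output of Algorithm 1 has law exactly $\mathcal N^{-1}(\mathbf h,J)$. The algorithm uses $2t$ subgraph iterations, where

$$t=\left\lceil\frac{\ln\big(2\chi^7V^4(1+H)\big)}{\operatorname{arccosh}(1/\rho)}\right\rceil . \tag{5}$$

Given the coefficients of $q$ and $q_1$, all other work takes expected time $O(S)$. An exact sample therefore costs $O(St)$ expected operations. The implied constants are absolute.

*Proof:* We first determine the law of the output, assuming that Step 4 can be carried out. Given $\mathbf z$, the vector $\boldsymbol\xi=\mathbf u-\boldsymbol\theta$ has law $\mathcal N(0,I/2)$. It is therefore independent of $\mathbf z$. By (3), (4) and $\hat{\boldsymbol\mu}+J^{-1}\mathbf s=\boldsymbol\mu$,

$$W^T(\mathbf x-\boldsymbol\mu)=(I-G^2)^{-1/2}(I+G)\mathbf z+\boldsymbol\xi .$$

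The right side is a centered Gaussian vector with covariance

$$\tfrac12(I+G)(I-G)^{-1}+\tfrac12I=(I-G)^{-1}=W^TJ^{-1}W. \tag{6}$$

Thus $\mathbf x\sim\mathcal N(\boldsymbol\mu,J^{-1})$.

Next we bound the cost of Steps 1–3. The three-term Chebyshev recurrence uses $t-1$ multiplications by $G$ in Step 1 and $t+1$ in Step 2. Before refinement, $W^T(\boldsymbol\mu-\hat{\boldsymbol\mu})=P(G)W^T\boldsymbol\mu$, so

$$\|\boldsymbol\mu-\hat{\boldsymbol\mu}\|_J^2\le\delta^2\,\mathbf h^TJ^{-1}\mathbf h\le\delta^2\chi nH^2\le\eta^2n/V .$$

Since $J\preceq2J_T$, Lemma 2 applies, and refinement takes time $O(M)$. Also,

$$\operatorname{Cov}(\mathbf r)=\tfrac12WP(G)^2(I+G)^2W^T\preceq2\delta^2J_T .$$

As $J_T$ has unit diagonal, Lemma 4 applies, and Step 3 takes expected time $O(M)$.

To implement Step 4, condition on $\mathbf z$. For a node $l$, draw $\alpha$ as in (4). Use Lemma 3 to estimate $(J^{-1}\mathbf s)_l$ and $(J_\alpha^{-1}\mathbf r)_l$, and let $Z_l$ be the first estimate plus $\omega(\alpha)$ times the second. Then $Z_l$ has mean $f_l$, and

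$$|Z_l|\le5\chi\eta+5\chi r_l^*\le10\chi\beta_l .$$

Put $\sigma_i=\sum_l|W_{li}|\beta_l$. Choose $l$ with probability $|W_{li}|\beta_l/\sigma_i$, and return

$$Y_i=\operatorname{sgn}(W_{li})\,\sigma_i Z_l/\beta_l . \tag{7}$$

This variable has mean $\theta_i$, and $|Y_i|\le B_i:=10\chi\sigma_i$. After $O(S)$ total work to build the alias tables, a copy takes expected time $O(\chi^4V^3)$. Lemma 1 therefore implements Step 4.

It remains to average its cost over $\mathbf z$. If column $i$ of $W$ has $k_i$ nonzeros, then

$$\Big(\sum_l|W_{li}|\Big)^2\le k_i\|W\|^2=k_i\|J_T\|\le k_i\chi .$$

Minkowski's inequality and Lemma 4 give $\mathbb E\sigma_i^2=O(k_i\chi\eta^2)$. Summing over $i$, and then applying Cauchy–Schwarz with $n\le S$, we get

$$\sum_i\mathbb EB_i^2=O(\chi^3\eta^2S),\qquad \sum_i\mathbb EB_i=O(\chi^{3/2}\eta S).$$

Since $\chi^{3/2}\eta\le1$, the expected cost of Step 4 is

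$$O\big(S+\chi^4V^3\cdot\chi^{3/2}\eta S\big)=O(S).$$

Step 5 is one triangular solve. ■

Unlike the general sampler of [1], Algorithm 1 never needs noise with covariance $J_T+K$. It also applies to any $J_T\succ0$ supported on $\mathcal G$, after multiplying $J_T$ by a scalar. If $\kappa_T>1$ bounds the ratio of the extreme eigenvalues of $J_T^{-1}J$, centering that spectrum at one gives $\rho=(\kappa_T-1)/(\kappa_T+1)$. Then $e^{-\tau}=(\sqrt{\kappa_T}-1)/(\sqrt{\kappa_T}+1)$, the Chebyshev factor in [3].

### C. Dimension-Free Bounds

The size of the model affects (5) only through the parameters $\rho,H,\chi,V$. We now bound the last two.

*Corollary 6:* In the setting of Theorem 5, let $\kappa$ bound the spectral condition number of the rescaled $J$, and put $\kappa'=4\kappa/(1-\rho)^2$. An exact sample takes expected time $O\big(S+S\tau^{-1}(\Lambda+\log(1+H))\big)$, where $\Lambda$ may be chosen as follows.

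(a) If every ball of radius $k$ has at most $v(k)$ nodes, for a fixed function $v(k)=e^{o(k)}$, then $\Lambda$ depends only on $v$ and $\kappa'$.

(b) If $v(k)=C(k+1)^D$, then $\Lambda=O(\log\kappa')$, with a constant depending only on $C$ and $D$.

(c) If all degrees are at most $\Delta$, with $\Delta\ge2$, then $\Lambda=O(\chi\log\chi\log\Delta)$.

(d) On every graph, $\Lambda=O(\log(n\kappa'))$.

*Proof:* It suffices to bound $\log(\chi V)$. Every $J_\alpha$, including $J$, lies between $(1-\rho)J_T$ and $2J_T$. Hence

$$\tfrac{1-\rho}{2}J\preceq J_\alpha\preceq\tfrac{2}{1-\rho}J .$$

The spectra of all the $J_\alpha$ thus lie in a common interval $[\lambda/\kappa',\lambda]$.

For (a), expand $J_\alpha^{-1}=\lambda^{-1}\sum_{k\ge0}(I-J_\alpha/\lambda)^k$. A column of the $k$th power has at most $v(k)$ nonzeros and Euclidean norm at most $e^{-k/\kappa'}$. Likewise, $\|J_\alpha\|_1\le\lambda\sqrt{v(1)}$. We may therefore take

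$$\chi=\sqrt{v(1)}\sum_{k\ge0}\sqrt{v(k)}\,e^{-k/\kappa'}<\infty,\qquad V=v(L).$$

In case (b), this gives $\chi=O((\kappa')^{1+D/2})$ and $V=O((\chi\log\chi)^D)$. For (c), take $V=(\Delta+1)^L$. For (d), the inequality $\|A\|_1\le\sqrt n\|A\|$ allows $\chi=n\kappa'$ and $V=n$. ■

Part (b) covers every positive definite finite-range model on a subset of a lattice, including thin-plate models, spatially varying couplings and domains with holes. The subgraph may be a spanning tree, even though $J_T^{-1}$ is then dense. Even the edgeless subgraph is useful. Given bounds on the spectrum of $J$ with ratio $\kappa\ge2$, a scalar $J_T$ has $\rho=(\kappa-1)/(\kappa+1)$. By (1), the expected time is then

$$O\big(n\sqrt\kappa\,\log(\kappa(1+H))\big).$$

## IV. Exact Sampling With Non-Stationary Splittings and Other Solvers

Theorem 6 of [1] proves convergence for sequences drawn from a finite set of splittings, each of which converges on its own. For walk-summable models, we obtain exact samples from any solver. It may be randomized or nonlinear, and it may select subgraphs from the current residual, as in [25].

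In this section, rescale so that $J=I-R$ has unit diagonal, and define $H=\|\mathbf h\|/\sqrt n$ in that scale. Let $\bar R$ be the entrywise absolute value of $R$, and put $\bar J=I-\bar R$. The model is *walk-summable* [24] if $\|\bar R\|\le1-\gamma$ for some $\gamma\in(0,1/2]$. The spectra of $J$ and $\bar J$ then lie in $[\gamma,2]$.

A solver for $A$ has *accuracy* $\varepsilon$ if, on input $\mathbf b$, it returns $\mathbf y$ with $\mathbb E\|\mathbf y-A^{-1}\mathbf b\|_A^2\le\varepsilon^2\,\mathbf b^TA^{-1}\mathbf b$. As in [7], [8], we apply the solver to a perturbed potential vector. Our perturbation is smaller, so that covariance $I/2$ is left for the correction.

**Algorithm 2: Exact Sampling From a Walk-Summable Model**

Input: $J$, $\mathbf h$, $\gamma$, and solvers for $\bar J$ and $J$

Output: a sample from $\mathcal N^{-1}(\mathbf h,J)$

1) Once per matrix, solve $\bar J\mathbf v=(2\sqrt{d_i})_i$ to accuracy $\sqrt\gamma$. Refine $\mathbf v$ by Lemma 2 with tolerance $1$, and put $\mathbf g=\bar J\mathbf v$.

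2) Draw $\mathbf b\sim\mathcal N\big(\mathbf h,(I-R^2)/2\big)$ by the edgewise construction below.

3) Solve $J\mathbf y=\mathbf b$ to accuracy $\gamma^{5/2}/(1+H)$. Refine $\mathbf y$ by Lemma 2 with tolerance $\gamma^2$, and put $\mathbf s=\mathbf b-J\mathbf y$.

4) Independently for each $i$, draw $u_i\sim\mathcal N((J^{-1}\mathbf s)_i,1/2)$ by Lemma 1, using the random walk below. Return $\mathbf y+\mathbf u$.

*Theorem 7:* For a walk-summable GMRF on any graph, the output of Algorithm 2 has law exactly $\mathcal N^{-1}(\mathbf h,J)$, whatever vectors the solvers return. If the solvers have the stated accuracies, the expected time spent outside the two solver calls is $O(M)$, with an absolute constant.

*Proof:* In Step 1, the solver's expected squared error in $\|\cdot\|_{\bar J}$ is at most $\gamma\cdot4M/\gamma$, so refinement takes expected time $O(M)$. Regardless of the solver's output, refinement ensures

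$$\sqrt{d_i}\le g_i\le3\sqrt{d_i},\qquad \mathbf v=\sum_{k\ge0}\bar R^k\mathbf g\ge\mathbf g,\qquad \|\mathbf v\|\le3\sqrt M/\gamma, \tag{8}$$

where the middle inequality is entrywise. Condition on $\mathbf v$ from now on.

For Step 2, start with $\boldsymbol\zeta=\boldsymbol\zeta'=0$. For each ordered pair $(i,j)$ of neighbors, draw an independent standard normal $z_{ij}$. Add $z_{ij}\sqrt{|R_{ij}|v_j/v_i}$ to $\zeta_i$, and add $z_{ij}\operatorname{sgn}(R_{ij})\sqrt{|R_{ij}|v_i/v_j}$ to $\zeta'_j$. Both $\zeta_i$ and $\zeta_i'$ now have variance $(\bar R\mathbf v)_i/v_i=1-g_i/v_i$. Add to each an independent centered normal of variance $g_i/v_i$.

The two vectors then have covariance $I$ and cross-covariance $R$. Hence $\mathbf b=\mathbf h+(\boldsymbol\zeta-R\boldsymbol\zeta')/\sqrt2$ has the required law, and it is generated in time $O(M)$. It follows that

$$J^{-1}\mathbf b\sim\mathcal N(\boldsymbol\mu,J^{-1}-I/2),\qquad \mathbb E\,\mathbf b^TJ^{-1}\mathbf b=\mathbf h^TJ^{-1}\mathbf h+\frac n2\le\frac{n(1+H)^2}{\gamma}.$$

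The expected squared error in Step 3 is therefore at most $\gamma^4n$, and refinement takes expected time $O(M)$. Afterwards, $|s_j|\le\gamma^2g_j$ for every $j$.

To estimate $(J^{-1}\mathbf s)_i$, start a walk at $i$. From node $j$ it moves to $l$ with probability $|R_{jl}|v_l/v_j$, and it stops with the remaining probability $g_j/v_j$. If it stops at $j$, return $v_is_j/g_j$ times the product of the signs of $R$ along the path. The ratios of the entries of $\mathbf v$ telescope, so the mean is $\sum_k(R^k\mathbf s)_i=(J^{-1}\mathbf s)_i$. The absolute value is at most $B_i=\gamma^2v_i$.

The walk makes at least $k$ moves with probability $(\bar R^k\mathbf v)_i/v_i$. It therefore visits $(\bar J^{-1}\mathbf v)_i/v_i$ nodes in expectation, each in constant time. By Lemma 1 and (8), the expected cost of Step 4 is at most a constant times

$$M+\sum_i(\gamma^2+\gamma^4v_i)(\bar J^{-1}\mathbf v)_i\le M+\big(\gamma^2\sqrt n+3\gamma^3\sqrt M\big)\frac{3\sqrt M}{\gamma^2}=O(M).$$

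Finally, given Steps 1–3, the output has law $\mathcal N(J^{-1}\mathbf b,I/2)$, which does not involve the solver's answer. Averaging over $\mathbf b$ gives $\mathcal N(\boldsymbol\mu,J^{-1})$. ■

With Chebyshev iteration as the solver, the total expected time is $O(M\gamma^{-1/2}\log((1+H)/\gamma))$, with no restriction on degrees.

Faster solvers give faster samplers. Suppose that $J$, before rescaling, is diagonally dominant with polynomially bounded integer entries. Both systems then reduce to Laplacian systems, for which [9] attains accuracy $\varepsilon$ in expected time $O(M(\log\log n)^{O(1)}\log(1/\varepsilon))$. An exact sample takes expected time

$$O\big(M(\log\log n)^{O(1)}\log((1+H)/\gamma)\big).$$

## V. Comparison With Polynomial Samplers

We show that the factor $\log n$ in the earlier bounds is necessary for those samplers, even on a well-conditioned grid. Take the $N\times N$ torus, with $N\ge3$ and $n=N^2$. Let $\mathbf h=0$ and $J_T=I$, and let $K$ be one eighth of the adjacency matrix. Here we may take $\rho=1/2$, $\chi=3$ and $V=O(1)$, so Algorithm 1 takes expected time $O(n)$.

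After $k$ iterations from zero, the samplers of [1] and [3] have law $\mathcal N(0,Q(K))$ for a polynomial $Q$ of degree at most $2k$. So does any fixed polynomial of degree $k$ in $J$ applied to white noise.

*Proposition 8:* If $\mathcal N(0,Q(K))$ is at total variation distance less than $1/100$ from $\mathcal N(0,J^{-1})$, then $\deg Q>\frac18\log_2n-\frac32$.

*Proof:* The matrix $Q(K)$ must be nonsingular. By [26], centered Gaussians with positive definite covariances $\Sigma_1,\Sigma_2$ are at distance at least $\frac1{100}\min\{1,(\sum_i\lambda_i^2)^{1/2}\}$, where the $\lambda_i$ are the eigenvalues of $\Sigma_1^{-1}\Sigma_2-I$. Put $F(g)=1-(1-g)Q(g)$ and $D=\deg Q+1$. The diagonal frequencies of the torus give eigenvalues $g_k=\frac12\cos(2\pi k/N)$ of $K$ for $0\le k<N$. Hence $\sum_kF(g_k)^2<1$.

Write $F(g)=\sum_{j\le D}c_jT_j(2g)$. Since $F(1)=1$ and $T_j(2)\le4^j$, Cauchy–Schwarz gives $\sum_jc_j^2\ge16^{-D}/2$. If $2D<N$, discrete orthogonality gives

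$$1>\sum_kF(g_k)^2\ge\frac N2\sum_jc_j^2\ge\frac N4\,16^{-D}.$$

Thus $16^D>N/4$. This inequality also holds when $2D\ge N$, and it is equivalent to the claim. ■

## VI. Conclusion

We have shown that: (1) every convergent graphical splitting gives an exact sampler at the Chebyshev rate; (2) its iteration count is independent of the dimension on graphs of subexponential growth, and on bounded-degree graphs with bounded $\chi$; and (3) for walk-summable models, exact sampling reduces to low-accuracy linear solving with linear overhead.

The results are asymptotic and assume exact arithmetic. We have not optimized the exponents in (5) or run experiments. On lattices, the improvement over $\log n$ is asymptotic when $\kappa'(1+H)=n^{o(1)}$.

For models that are not walk-summable, on graphs of exponential growth, $\chi$ may grow with $n$. In that case Corollary 6(d) gives exactness but retains the logarithm. We leave open whether bounded degree and bounded spectral condition number alone permit linear time. The lower bound of [27] for local solution of positive definite systems suggests that a different correction would be needed.

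## Appendix

*Proof of Lemma 1:* After replacing $Y$ by $\sqrt2Y$, it suffices to draw from $\mathcal N(\theta,1)$. First assume $B\le1$, and let $\varphi$ be the standard normal density. Repeat the following trial until it accepts.

1) Draw $U$ with density proportional to $\varphi(u)e^{B|u|}$. To do so, attach a uniform sign to an $\mathcal N(B,1)$ variable conditioned to be positive.

2) Draw a Poisson number of copies of $Y$, with mean $2B|U|$. Let each copy fail independently with probability $\frac12(1-\operatorname{sgn}(U)Y/B)$.

3) Accept $U$ if no copy fails.

Given $U$, the number of failures is Poisson with mean $B|U|-U\theta$. The accepted value therefore has density proportional to $\varphi(u)e^{u\theta}$, which is the law $\mathcal N(\theta,1)$.

The normalizing constant of the proposal is at most $2e^{B^2/2}$, so a trial accepts with probability at least $1/(2\sqrt e)$. Since $\mathbb E|U|\le2$, a trial uses at most $4B$ copies and $O(1)$ other operations in expectation. Whether a trial or copy is requested depends only on earlier randomness, so Wald's identity gives expected time $O(1+cB)$.

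If $B>1$, let $k=\lceil B^2\rceil$. Apply the procedure $k$ times to $Y/\sqrt k$, add the results, and divide by $\sqrt k$. The law is $\mathcal N(\theta,1)$, and the expected time is $O(cB^2)$. ■

*Proof of Lemma 2:* We use Southwell relaxation with a threshold. Maintain $\mathbf s=\mathbf b-A\mathbf y$ and a queue of the nodes with $|s_i|>\nu\sqrt{d_i}$. Initialization takes time $O(M)$. While such a node exists, add $s_i/A_{ii}$ to $y_i$. Updating the residual and the queue takes time $O(d_i)$. The nonnegative quantity $\|\mathbf y-A^{-1}\mathbf b\|_A^2$ falls by $s_i^2/A_{ii}>\nu^2d_i/2$. Summing these decreases gives the bound. ■

*Proof of Lemma 3:* We first show that, for any node $j$, a deterministic computation taking time $O(\chi^4V^3)$ finds a vector $\mathbf p_j$, supported within distance $L-1$ of $j$, such that

$$\mathbf c_j=\mathbf e_j-J_\alpha\mathbf p_j\quad\text{satisfies}\quad\|\mathbf c_j\|_1\le\tfrac14. \tag{9}$$

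Here $\mathbf e_j$ is the $j$th coordinate vector.

Put $\lambda=1+1/(2\chi)$, and let $D$ be diagonal with $D_{ll}=\lambda^{\min\{\operatorname{dist}(j,l),L\}}$. Since $J_\alpha$ is supported on $\mathcal G$, we have $DJ_\alpha D^{-1}=J_\alpha+E$ with $\|E\|_1\le\|J_\alpha\|_1/(2\chi)$. By (2), $\|J_\alpha^{-1}E\|_1\le1/2$. The Neumann series and $D^{-1}\mathbf e_j=\mathbf e_j$ give

$$\|DJ_\alpha^{-1}\mathbf e_j\|_1\le2\|J_\alpha^{-1}\|_1 .$$

Let $\mathbf p^*$ be the restriction of $J_\alpha^{-1}\mathbf e_j$ to the ball of radius $L-1$ about $j$, and let $\Phi(\mathbf p)=\|\mathbf e_j-J_\alpha\mathbf p\|_1$. The discarded entries have absolute sum at most $2\lambda^{-L}\|J_\alpha^{-1}\|_1$. As $\ln\lambda\ge1/(3\chi)$, we obtain

$$\Phi(\mathbf p^*)\le2\chi\lambda^{-L}\le\tfrac18,\qquad\|\mathbf p^*\|\le\chi .$$

On vectors supported in this ball, $\Phi$ is convex and its subgradients have norm at most $\chi\sqrt V$. Run subgradient descent from zero with step $a=1/(8\chi^2V)$. While $\Phi(\mathbf p)>1/4$, a step reduces $\|\mathbf p-\mathbf p^*\|^2$ by at least

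$$a/4-a^2\chi^2V=1/(64\chi^2V).$$

Thus (9) is reached within $64\chi^4V$ steps. Finding the ball takes time $O(V^2)$, as does each step, which proves the claim. Note also that $\mathbf c_j$ is supported within distance $L$ of $j$, and that $\|\mathbf p_j\|_1=\|J_\alpha^{-1}(\mathbf e_j-\mathbf c_j)\|_1\le5\chi/4$.

Now start a walk at $i$ with weight $w=1$. At node $j$, compute $\mathbf p_j$ and $\mathbf c_j$, and do one of the following:

- With probability $1/2$, return $2w\,\mathbf p_j^T\mathbf r$.
- For each $l$, with probability $2|(\mathbf c_j)_l|$, move to $l$ and multiply $w$ by $\frac12\operatorname{sgn}((\mathbf c_j)_l)$.
- With the remaining probability, return zero.

By (9), the probability of moving is at most $1/2$, so the walk visits at most two nodes in expectation.

Let $X$ and $C$ have rows $\mathbf p_j^T$ and $\mathbf c_j^T$. Then $C=I-XJ_\alpha$, and its absolute row sums are at most $1/4$. The mean of the output is therefore

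$$\sum_{k\ge0}(C^kX\mathbf r)_i=\big((XJ_\alpha)^{-1}X\mathbf r\big)_i=(J_\alpha^{-1}\mathbf r)_i .$$

After $k$ moves, $|w|=2^{-k}$ and $\mathbf p_j$ is supported within distance $(k+1)L$ of $i$. The output is thus at most $2\cdot2^{-k}\cdot\frac54\chi\cdot2^{k+1}r_i^*=5\chi r_i^*$ in absolute value. ■

*Proof of Lemma 4:* Define

$$k_j=\big\lceil L\log_2\max\{1,|r_j|/\eta\}\big\rceil,\qquad m_i=\max_j\big(k_j-\operatorname{dist}(i,j)\big),\qquad \beta_i=\eta\,2^{m_i/L}.$$

Then $\max\{\eta,r_i^*\}\le\beta_i\le2\max\{\eta,r_i^*\}$.

To compute the $m_i$, put node $j$ in bucket $k_j$ and process the buckets in decreasing order. When a node is first met, in bucket $k$, set its value to $k$. If $k>0$, also put its neighbors in bucket $k-1$. This breadth-first search takes time $O(M+\sum_jk_j)$. Since $k_j\le2Lr_j^2/\eta^2$ and $\delta\le\eta/\chi$, we have $\mathbb Ek_j\le4L/\chi^2=O(1)$. The expected time is therefore $O(M)$.

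For the moment bound, note that $\mathbb E\exp(r_j^2/(8\delta^2))\le\sqrt2$. For any set $\mathcal A$ of nodes, Jensen's inequality gives $\mathbb E\max_{j\in\mathcal A}r_j^2\le8\delta^2\ln(\sqrt2|\mathcal A|)$. No independence is needed. A ball of radius $(k+1)L$ has at most $V^{k+1}$ nodes, so

$$\mathbb E(r_i^*)^2\le\sum_{k\ge0}4^{-k}\cdot8\delta^2\ln\big(\sqrt2\,V^{k+1}\big)=O(\delta^2\ln(2V))=O(\eta^2),$$

where the last step uses $\delta\le\eta/V$. ■

## References

[1] Y. Liu, O. Kosut, and A. S. Willsky, "Sampling from Gaussian Markov random fields using stationary and non-stationary subgraph perturbations," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[2] H. Rue, "Fast sampling of Gaussian Markov random fields," *J. Roy. Statist. Soc. B*, vol. 63, 2001.

[3] C. Fox and A. Parker, "Accelerated Gibbs sampling of normal distributions using matrix splittings and polynomials," *Bernoulli*, vol. 23, 2017.

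[4] E. Chow and Y. Saad, "Preconditioned Krylov subspace methods for sampling multivariate Gaussian distributions," *SIAM J. Sci. Comput.*, vol. 36, 2014.

[5] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," arXiv:2304.02599, 2023.

[6] H. Zhou and T. Suzuki, "On complexity of Gaussian sampling," arXiv:2610.20492, 2026.

[7] G. Papandreou and A. L. Yuille, "Gaussian sampling by local perturbations," in *Proc. NIPS*, 2010.

[8] D. Cheng, Y. Cheng, Y. Liu, R. Peng, and S.-H. Teng, "Scalable parallel factorizations of SDD matrices and efficient sampling for Gaussian graphical models," arXiv:1410.5392, 2014.

[9] A. Jambulapati and A. Sidford, "Ultrasparse ultrasparsifiers and faster Laplacian system solvers," arXiv:2011.08806, 2020.

[10] C. Gilavert, S. Moussaoui, and J. Idier, "Efficient Gaussian sampling for solving large-scale inverse problems using MCMC methods," arXiv:1409.0606, 2014.

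[11] D. B. Wilson, "Layered multishift coupling for use in perfect sampling algorithms (with a primer on CFTP)," arXiv:math/9912225.

[12] C. Faipeur, "Glauber dynamics and coupling-from-the-past for Gaussian fields," arXiv:2410.18504, 2024.

[13] T. Lupu, "From loop clusters and random interlacements to the free field," *Ann. Probab.*, vol. 44, 2016.

[14] W. Werner and E. Powell, "Lecture notes on the Gaussian free field," arXiv:2004.04720, 2020.

[15] W. Feng, H. Guo, and Y. Yin, "Perfect sampling from spatial mixing," arXiv:1907.06033, 2019.

[16] K. Anand and M. Jerrum, "Perfect sampling in infinite spin systems via strong spatial mixing," *SIAM J. Comput.*, vol. 51, 2022.

[17] "Perfect marginal sampling throughout strict tree uniqueness," arXiv:2612.19537, 2026.

[18] A. Beskos and G. O. Roberts, "Exact simulation of diffusions," *Ann. Appl. Probab.*, vol. 15, 2005.

[19] F. Chen, S. Chewi, C. Daskalakis, and A. Rakhlin, "High-accuracy sampling for diffusion models and log-concave distributions," arXiv:2602.01338, 2026.

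[20] G. E. Forsythe and R. A. Leibler, "Matrix inversion by a Monte Carlo method," *Math. Tables Aids Comput.*, vol. 4, 1950.

[21] M. Benzi, T. M. Evans, S. P. Hamilton, M. Lupo Pasini, and S. R. Slattery, "Analysis of Monte Carlo accelerated iterative methods for sparse linear systems," *Numer. Linear Algebra Appl.*, vol. 24, 2017.

[22] A. Frommer, S. Güttel, and M. Schweitzer, "Efficient and stable Arnoldi restarts for matrix functions based on quadrature," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

[23] J. M. Combes and L. Thomas, "Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators," *Commun. Math. Phys.*, vol. 34, 1973.

[24] D. M. Malioutov, J. K. Johnson, and A. S. Willsky, "Walk-sums and belief propagation in Gaussian graphical models," *J. Mach. Learn. Res.*, vol. 7, 2006.

[25] V. Chandrasekaran, J. K. Johnson, and A. S. Willsky, "Estimation in Gaussian graphical models using tractable subgraphs: A walk-sum analysis," *IEEE Trans. Signal Process.*, vol. 56, 2008.

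[26] L. Devroye, A. Mehrabian, and T. Reddad, "The total variation distance between high-dimensional Gaussians with the same mean," arXiv:1810.08693, 2018.

[27] A. Andoni, R. Krauthgamer, and Y. Pogrow, "On solving linear systems in sublinear time," arXiv:1809.02995, 2018.
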